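# Power limits for nearest neighbor tests of uniformity on spheres and flat tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the power that a test of uniformity on the $m$-sphere or the flat $m$-torus can draw from the distances of $n$ observations to their $J$ nearest neighbors. The tests are arbitrary functions of sums of rounded scores, subject to a size condition that restricts $J$ and the resolution to small powers of $n$. The alternatives are densities $1+\varepsilon g$, with $g$ a fixed Lipschitz function of unit $L^2$ norm. No such test detects $\varepsilon=o((nJ)^{-1/4})$. If $J\to\infty$ and $\varepsilon=t(nJ)^{-1/4}$, the limiting power at level $a$ is at most $\Phi(\Phi^{-1}(a)+2^{(m-1)/2}t^2)$, and the constant is sharp. For large $J$, the efficacy of the statistics of Ebner, Henze and Yukich falls short of this bound by a factor exponential in $m$. The size condition cannot be dropped. On spheres of dimension $m\ge2$, a large fixed number of neighbor distances, recorded with $O(\log n)$ digits, nearly reproduces the power of every orthogonally invariant test at $\varepsilon=t/\sqrt n$.

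## 1 Introduction and summary

Tests of fit based on nearest neighbor distances go back at least to Bickel and Breiman [2]. Ebner, Henze and Yukich [5] carried them over to manifolds and to a fixed number $J$ of neighbors. Their simulations show that the power depends strongly on $J$ and on the function applied to the distances, and they asked about the case $J\to\infty$. Here we ask how much can be gained by choosing a different way to process the same distances.

In one dimension, symmetric functions of the spacings have no power at distance $n^{-1/2}$ from uniformity (see [3] and [13]). Sums of functions of $J$-step spacings detect alternatives at distance $(nJ)^{-1/4}$ (see [9] and [14]). In higher dimensions, local power has been studied for the test of [2] in [17], for sums of functions of the first neighbor distance in [19], for geometric graphs in [6], and for two-sample tests in [1] and [11]. These multivariate results concern statistics of a particular form. For $m\ge2$ we know of no earlier bound that covers arbitrary functions of the tabulated distances.

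Let $\mathcal M$ be the unit sphere $\mathcal S^m$ or the torus $\mathbb R^m/\mathbb Z^m$, $m\ge1$, with geodesic distance $d$ and uniform probability measure $\mathrm dx$. Fix a Lipschitz function $g$ with $\int g=0$ and $\int g^2=1$. Under $\mathbb P_\varepsilon$, let $X_1,X_2,\dots$ be i.i.d. with density
$$f=1+\varepsilon g,\qquad \varepsilon\ge0 .$$
The hypothesis is $\varepsilon=0$. Put $\mathcal X_n=\{X_1,\dots,X_n\}$ and $\mathcal X_n^i=\mathcal X_n\setminus\{X_i\}$.

Write $B_v(x)$ for the closed ball around $x$ of measure $v/n$. Let $V_{ik}$ be the least $v$ such that $B_v(X_i)$ contains $k$ points of $\mathcal X_n^i$. The Euclidean distance $D_{ik}$ from $X_i$ to its $k$th nearest neighbor (the quotient distance on the torus) is an increasing function of $V_{ik}$. The statistics of [5] are
$$T^{(\alpha)}_{n,J}=\sum_{i=1}^n\sum_{k=1}^J\Big(\frac{n\omega_mD_{ik}^m}{\operatorname{vol}\mathcal M}\Big)^{\alpha},\tag{1.1}$$
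where $\omega_m$ is the volume of the unit ball in $\mathbb R^m$.

We allow any measurable score $q:[0,\infty)^J\to\mathbb Z^K$ with $\|q\|_1\le H$, and any test $\phi_n\in[0,1]$ that is a function of
$$\mathcal D(\mathcal X_n)=\sum_{i=1}^nq(V_{i1},\dots,V_{iJ}).$$
The score and the positive integers $J,K,H$ may depend on $n$. We call $(\phi_n)$ a sequence of *rounded tests* if, for large $n$,
$$\binom{K+JH}{K}\le n^{c_0}.\tag{1.2}$$
The small constant $c_0=c_0(m)>0$ is specified in Section 2. There are two main examples.

* *Finitely many sums.* For fixed $K$, both $J$ and $H$ may be small powers of $n$. This covers every combination of $K$ statistics like (1.1), with summands truncated and rounded to $H$ levels.
* *The full table.* For fixed $J$ and $A\ge0$, let $\mathcal T_{n,J}(A)$ be the multiset of the $n$ rows $(\lfloor n^{A+1/m}D_{ik}\rfloor)_{k\le J}$. Under the densities considered below, all $n^{1/m}D_{ik}$ are less than $\log^2n$ with probability tending to one. Giving each such row its own unit vector as score shows that our bounds apply to every function of the table if $A<c_0/J^2$.

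In Section 2 we find the power envelope of rounded tests, and we show that on spheres of dimension $m\ge2$ the table escapes it when $A$ and $J$ are large. Section 3 compares (1.1) with the envelope. Section 4 lists open problems, and the appendix proves a percolation estimate.

## 2 Main results

Let $\Phi$ be the standard normal distribution function, and fix a level $a\in(0,1)$.

**Theorem 1.** *Let $(\phi_n)$ be rounded tests, and let $(nJ)^{1/4}\varepsilon_n\to t\in[0,\infty)$.*

*(a) With a constant $C_0$ depending only on $m$,*
$$\limsup_{n\to\infty}|\mathbb E_{\varepsilon_n}\phi_n-\mathbb E_0\phi_n|\le C_0t^2 .$$

*(b) If $J\to\infty$ and $\limsup\mathbb E_0\phi_n\le a$, then*
$$\limsup_{n\to\infty}\mathbb E_{\varepsilon_n}\phi_n\le\Phi\big(\Phi^{-1}(a)+2^{(m-1)/2}t^2\big).$$

*Remarks.* (i) The tests may depend on $g$ and $\varepsilon_n$, and nothing is assumed about limit distributions. Thus (a) bounds the total variation distance between the laws of $\mathcal D(\mathcal X_n)$.

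(ii) The shift in (b) is that of the edge count in a geometric graph of mean degree $2^mJ$; compare Theorem 4.1 of [6]. The connection radius of this graph is twice the typical $J$th neighbor distance.

The constant is approached by statistics of the form
$$Q_n=\sum_{i=1}^n\sum_{l=1}^rb_l\big(\#\{k\le J:V_{ik}\le j_l\}-j_l\big)^2,\qquad j_l=\lfloor u_lJ\rfloor .$$

**Theorem 2.** *For each $\kappa<2^{(m-1)/2}$ there are integers $b_1,\dots,b_r$ and numbers $u_1,\dots,u_r\in(0,1)$, depending only on $m$ and $\kappa$, with the following property. Let $J\to\infty$, $J\le n^{c_0/4}$ and $(nJ)^{1/4}\varepsilon_n\to t\in[0,\infty)$. Then the tests of asymptotic size $a$ that reject for large $Q_n$ are rounded tests, and their limiting power is at least $\Phi(\Phi^{-1}(a)+\kappa t^2)$.*

With more digits the situation changes. Call a test on the sphere *invariant* if it is unchanged when one orthogonal map is applied to all observations.

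**Theorem 3.** *Let $\mathcal M=\mathcal S^m$, $m\ge2$, and fix $A\ge5m+10$. For all $t,\delta>0$ there is $J_0=J_0(m,t,\delta)$ such that the following holds for each fixed $J\ge J_0$. If $\psi_n$ are invariant tests based on the whole sample, then $\phi_n=\mathbb E_0[\psi_n\mid\mathcal T_{n,J}(A)]$ has the same size as $\psi_n$, and for every $g$ as above,*
$$\limsup_{n\to\infty}\big|\mathbb E_{t/\sqrt n}\,\phi_n-\mathbb E_{t/\sqrt n}\,\psi_n\big|\le\delta .$$

*Remarks.* (i) Take the Rayleigh test for $\psi_n$ and a linear $g$. Then a symmetric function of a fixed number of neighbor distances per point has nontrivial power at the rate $n^{-1/2}$. Hence Theorem 1 fails on these spheres if the exponent in (1.2) is large enough.

(ii) The proof reassembles most of the sample by matching equal entries of the table. Related ideas occur in shotgun assembly [15] and unlabeled trilateration [8]. We use the notion of clique percolation from [4].

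We shall use three known facts, in addition to Chernoff's bound.

**(F1)** (Efron–Stein [7].) A symmetric statistic $F$ satisfies $\operatorname{Var}F\le n\mathbb E(F-F')^2$. Here $F'$ arises by deleting one observation, or by replacing it with an independent copy.

**(F2)** (Stone's cone argument [18].) There is an integer $\gamma=\gamma(m)\ge2$ such that, for finite $\mathcal Y$ and $y\notin\mathcal Y$, at most $\gamma k$ points $x\in\mathcal Y$ have fewer than $k$ other points of $\mathcal Y$ at distance less than $d(x,y)$. On the sphere one argues in $\mathbb R^{m+1}$. On the torus one lifts each point to a representative closest to $y$.

**(F3)** (Jammalamadaka–Janson [10].) Let $\sum_{i<j}G_n(X_i,X_j)$ have a symmetric kernel and variance $\sigma_n^2$. It is asymptotically normal if $\sup|G_n|=o(\sigma_n)$ and $\sup_x\mathbb E|G_n(x,X_1)|=o(\sigma_n/n)$. The law of $X_1$ may depend on $n$, since $X_1$ can be written as a function of a uniform variable.

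Set
$$\nu=\min(1/4,1/m),\qquad c_0=\frac{\nu}{12(\gamma+1)},\qquad L=\lceil J\log^2n\rceil .$$
Condition (1.2) gives $J\le n^{c_0}$, so $L\le n^{2c_0}$ for large $n$. In the proofs of Theorems 1 and 2, $n$ is large, $\mathbb E=\mathbb E_\varepsilon$, and all estimates are uniform in $0\le\varepsilon\le(t+1)n^{-1/4}$. Positive constants $c,C$ do not depend on $n$ or $J$. The balls $B_v$ and the score stay fixed when points are added or removed. Write $N_v(x,\mathcal Y)=\#(\mathcal Y\cap B_v(x))$.

**Lemma 1.** *Let $1\le v\le L$, and let $\xi(x,\mathcal Y)$ depend only on $x$ and $\mathcal Y\cap B_v(x)$. Suppose that $\mathbb E\xi(x,\mathcal X_k\cup\mathcal A)^2\le\theta^2$ for all $x$, all $n-3\le k\le n$ and all sets $\mathcal A$ of at most two points. Then $\sum_i\xi(X_i,\mathcal X_n^i)$ and $n\int\xi(x,\mathcal X_n)\,\mathrm dx$ have variance at most $Cnv^2\theta^2$, with an absolute constant $C$.*

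*Proof.* Deleting $X_n$ changes the sum by
$$\xi(X_n,\mathcal X_{n-1})+\sum_{i<n}\mathbf 1\{X_i\in B_v(X_n)\}\zeta_i,\qquad \zeta_i=\xi(X_i,\mathcal X_n^i)-\xi(X_i,\mathcal X_{n-1}^i).$$
Since $\mathbb E[|\zeta_i\zeta_j|\mid X_i,X_j,X_n]\le4\theta^2$, this change has second moment at most $Cv^2\theta^2$. The change in the integral has $L^2$ norm at most $2v\theta$ by Minkowski's inequality. Apply (F1). ∎

We next localize the effect of inserting a point, in the spirit of stabilization [16]. Put
$$\Delta(x,\mathcal Y)=\mathcal D(\mathcal Y\cup\{x\})-\mathcal D(\mathcal Y).$$
By (F2), $\|\Delta\|_1\le3\gamma JH$. Counting positive and negative parts separately, the number of possible values of $\Delta$ is at most
$$\binom{K+3\gamma JH}{K}^2\le\binom{K+JH}{K}^{6\gamma}\le n^{6\gamma c_0}.\tag{2.1}$$

Let $R$ be the radius of $B_v(x)$, where $v\le L$. Say that $B_v(x)$ *shields* $x$ if every open ball of radius $R/2$ centered at distance $R/2$ from $x$ contains more than $J$ points of $\mathcal Y$.

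In that case $\Delta(x,\mathcal Y)$ depends only on $\mathcal Y\cap B_v(x)$. Indeed, for $y\in\mathcal Y$ take the ball of radius $R/2$ centered on the geodesic ray from $x$ through $y$. It shows that $y$ has $J$ neighbors in $\mathcal Y$ at distance less than $\max\{d(x,y),R-d(x,y)\}$. If $d(x,y)\ge R/2$, inserting $x$ therefore leaves the score of $y$ unchanged. Otherwise the $J$ nearest neighbors of $y$ lie in $B_v(x)$, as do those of $x$.

Fix $\lambda>2^m$ and put $w=\lceil\lambda J\rceil$. Let $\tau(x,\mathcal Y)$ be the least integer $v\in[w,L)$ such that $B_v(x)$ shields $x$, with $\tau=L$ if there is none. Adding points cannot increase $\tau$. For $n-3\le k\le n$,
$$\mathbb P(\tau(x,\mathcal X_k)>v)\le Ce^{-cv},\qquad w\le v<L,\tag{2.2}$$
with constants depending only on $m$ and $\lambda$. To see this, choose a bounded number of balls of radius $(1-\theta)R/2$ such that each ball in the definition of shielding contains one of them. For small $\theta$, each has expected count at least $(1+\theta)v/\lambda$. Since $v/\lambda\ge J$, Chernoff's bound gives (2.2).

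Define $s(x,\mathcal Y)=N_\tau(x,\mathcal Y)-\tau$ and
$$S=\sum_{i=1}^n\frac{s(X_i,\mathcal X_n^i)}{f(X_i)}-n\int s(x,\mathcal X_n)\,\mathrm dx .$$
The next lemma is the main step. For rounded tests, it replaces the derivative of the log likelihood by the much smaller variable $\varepsilon S$. The reason is that $\mathcal D$ cannot distinguish two insertions with the same increment.

**Lemma 2.** *Under (1.2), uniformly over all tests $\phi$ based on $\mathcal D$, the power $\beta(\varepsilon)=\mathbb E_\varepsilon\phi$ satisfies*
$$\beta'(\varepsilon)=\varepsilon\operatorname{Cov}(\phi,S)+O(n^{1/4-\nu/2}).$$

*Proof.* Differentiating the product density gives
$$\beta'(\varepsilon)=n\,\mathbb E\int g(x)\,\phi\big(\mathcal D(\mathcal X_{n-1}\cup\{x\})\big)\,\mathrm dx.\tag{2.3}$$
Call $(x,\mathcal Y)$ *regular* if $\tau<L$ and $N_\tau\le2L$. By (2.2) and Chernoff's bound, regularity fails with probability at most $Ce^{-cL}$, which is smaller than any power of $n$.

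For $z\in\mathbb Z^K$, let $I_z(x,\mathcal Y)$ indicate that $(x,\mathcal Y)$ is regular and $\Delta(x,\mathcal Y)=z$. The event $\{\tau=v\}$, and the values of $s$ and $I_z$ on it, depend only on $\mathcal Y\cap B_v(x)$. Put
$$P_z(\mathcal Y)=\int I_z(x,\mathcal Y)\,\mathrm dx,\qquad W_z(\mathcal Y)=\int\big(g(x)-\varepsilon s(x,\mathcal Y)\big)I_z(x,\mathcal Y)\,\mathrm dx .$$
Both integrands are bounded, since $\varepsilon L\to0$. Below, $k\in\{n-1,n\}$.

*Step 1: means.* Let $\mathcal P$ be a Poisson process of intensity $n\,\mathrm dx$, and let $B=B_v(x)$. At a configuration $\{y_1,\dots,y_N\}$, the density of $\mathcal X_k\cap B$ with respect to $\mathcal P\cap B$ is
$$\frac{k!}{(k-N)!\,n^N}\,e^v\Big(1-\int_Bf\Big)^{k-N}\prod_{j=1}^Nf(y_j).$$
For $v\le L$ and $N\le2L$, the Lipschitz property shows that this equals
$$1+\varepsilon g(x)(N-v)+O\big(\varepsilon L(L/n)^{1/m}+\varepsilon^2L^2+L^2/n\big).$$
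The error is $O(\eta)$, where $\eta=L^2n^{-1/4-\nu}$.

By homogeneity of $\mathcal M$, neither $\pi_z=\mathbb EI_z(x,\mathcal P)$ nor $\mathbb E[(sI_z)(x,\mathcal P)]$ depends on $x$. Applying the expansion on each event $\{\tau=v\}$ gives $\mathbb EI_z(x,\mathcal X_k)=(1+o(1))\pi_z$, uniformly in $x$ and $z$. We may thus ignore all $z$ with $\pi_z=0$. It also gives
$$\mathbb EW_z(\mathcal X_k)=\pi_z\int g+\varepsilon\,\mathbb E[(sI_z)(x,\mathcal P)]\Big(\int g^2-1\Big)+O(\eta\pi_z)=O(\eta\pi_z).\tag{2.4}$$

*Step 2: variances.* Put $p_z=\mathbb EP_z(\mathcal X_{n-1})$ and $M_z=\sum_iI_z(X_i,\mathcal X_n^i)/f(X_i)$, so that $\mathbb EM_z=np_z$. We claim that
$$\operatorname{Var}P_z(\mathcal X_k)+\operatorname{Var}W_z(\mathcal X_k)+\operatorname{Var}(M_z/n)\le CL^2\pi_z/n.\tag{2.5}$$

Replace $X_1$ by an independent copy $X_1'$. Call $x$ *exposed* if $I_z=1$ at $x$ and $B_\tau(x)$ contains $X_1$ or $X_1'$. The values of $I_z$ and $sI_z$ change only at points that are exposed before or after the replacement.

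By exchangeability and the bound $N_\tau\le2L$, a given $x$ is exposed with probability at most $CL\pi_z/n$. The exposed set has measure at most $2L/n$. Its measure therefore has second moment at most $CL^2\pi_z/n^2$.

Likewise, the number of exposed $X_i$, $i\ge2$, has mean at most $CL\pi_z$, and it is at most $2\gamma(2L+1)$ by (F2). The term $i=1$ of $M_z$ has second moment at most $C\pi_z$. Now (F1) yields (2.5).

*Step 3: exchanging insertions.* Both $P_z(\mathcal X_{n-1})/p_z$ and $M_z/(np_z)$ are within $CL/\sqrt{n\pi_z}$ of $1$ in $L^2$. By (2.4) and (2.5),
$$\|W_z(\mathcal X_k)\|_2\,\frac{L}{\sqrt{n\pi_z}}\le C\Big(\frac{\eta L}{\sqrt n}+\frac{L^2}{n}\Big)\le CL^3n^{-3/4-\nu}.$$
Write $\approx$ for equality up to an error of this order, and $\phi$ for $\phi(\mathcal D(\mathcal X_n))$. Then
$$\begin{aligned}
\mathbb E\big[W_z(\mathcal X_{n-1})\,\phi(\mathcal D(\mathcal X_{n-1})+z)\big]
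&\approx\mathbb E\Big[W_z(\mathcal X_{n-1})\,\phi(\mathcal D(\mathcal X_{n-1})+z)\,\frac{P_z(\mathcal X_{n-1})}{p_z}\Big]\\
&=\mathbb E\Big[W_z(\mathcal X_{n-1})\,\phi\,\frac{I_z(X_n,\mathcal X_{n-1})}{p_zf(X_n)}\Big]\\
&\approx\mathbb E\Big[W_z(\mathcal X_n)\,\phi\,\frac{M_z}{np_z}\Big]\approx\mathbb E[W_z(\mathcal X_n)\,\phi].
\end{aligned}\tag{2.6}$$
The first and last steps use the Cauchy–Schwarz inequality. The equality follows by integrating over $X_n$. The remaining step uses $|W_z(\mathcal X_n)-W_z(\mathcal X_{n-1})|\le CL/n$ and then symmetry.

Split $g=\varepsilon s+(g-\varepsilon s)$ in (2.3). The first part contributes
$$\varepsilon\,\mathbb E\Big[\phi\sum_is(X_i,\mathcal X_n^i)/f(X_i)\Big].$$
Up to $o(1)$ from irregular points, the second part is $n$ times the sum over $z$ of the left side of (2.6). Since $\int g=0$, the same sum of the right sides is
$$-\varepsilon n\,\mathbb E\Big[\phi\int s(x,\mathcal X_n)\,\mathrm dx\Big]+o(1).$$
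By (2.1), the total error is $O(n^{6\gamma c_0}L^3n^{1/4-\nu})=O(n^{1/4-\nu/2})$. Hence $\beta'(\varepsilon)=\varepsilon\mathbb E[\phi S]+O(n^{1/4-\nu/2})$. Taking $\phi\equiv1$ shows that $\varepsilon\mathbb ES$ is also $O(n^{1/4-\nu/2})$, and the lemma follows. ∎

*Proof of Theorem 1.* Decompose
$$s=(N_w-w)+\sum_{v=w+1}^L\mathbf 1\{\tau=v\}(N_v-v-N_w+w).$$
By (2.2) and the monotonicity of $\tau$, the $v$th summand satisfies the hypothesis of Lemma 1 with $\theta=Cve^{-cv}$, also after division by $f(x)$. The contribution of these summands to $S$ thus has standard deviation at most $C\sqrt n\sum_vv^2e^{-cv}\le C\sqrt n$.

The term $N_w-w$ integrates to zero. By Lemma 1, omitting $1/f(X_i)$ from its sum causes an error of variance $O(nw^4\varepsilon^2)=o(n)$. Therefore
$$\operatorname{Var}(S-2U)\le Cn,\qquad U=\#\{i<j:X_j\in B_w(X_i)\},\tag{2.7}$$
where $C$ depends only on $m$ and $\lambda$. The variance formula for $U$-statistics gives
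$$\operatorname{Var}U=(1+o(1))\,nw/2+O(nw^2\varepsilon^2)=(1+o(1))\,nw/2 .$$
With $\lambda=2^{m+1}$, Lemma 2 now yields $|\beta'(\varepsilon)|\le C\varepsilon\sqrt{nJ}+o(n^{1/4})$. Integration proves (a).

For (b), (F3) shows that $Z=(U-\mathbb EU)/\sqrt{nw/2}$ is asymptotically standard normal along every sequence of $\varepsilon$ in our range. Its second moments are bounded, so it can be coupled with a standard normal variable at $L^1$ distance $o(1)$, uniformly in $\varepsilon$. The Neyman–Pearson lemma then gives
$$\mathbb E[\phi_nZ]\le\Phi'(\Phi^{-1}(\beta))+o(1).$$

Put $\beta_n(u)=\beta(u(nJ)^{-1/4})$. Lemma 2, (2.7) and $J\to\infty$ imply
$$\beta_n'(u)\le u\sqrt{2\lambda}\;\Phi'\big(\Phi^{-1}(\beta_n(u))\big)+o(1),\qquad0\le u\le t+1 .$$
The $\beta_n$ are uniformly Lipschitz. Every subsequential limit $\beta_\infty$ has $\beta_\infty(0)\le a$, and $(\Phi^{-1}\circ\beta_\infty)'(u)\le u\sqrt{2\lambda}$ almost everywhere on $\{0<\beta_\infty<1\}$. Thus $\beta_\infty(t)\le\Phi(\Phi^{-1}(a)+t^2\sqrt{\lambda/2})$. Let $\lambda\downarrow2^m$. ∎

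*Proof of Theorem 2.* The statistic $Q_n$ has $K=1$ and $H=O(J^2)$, so (1.2) holds.

*Step 1: the coefficients.* For $y\in\mathbb R^m$, let $h_u(y)$ be the volume of the intersection of two balls of volume $u$ centered at $0$ and $y$. If $R$ is their radius, then
$$h_u(y)=\omega_{m-1}\int_{|y|}^{2R}(R^2-p^2/4)^{(m-1)/2}\,\mathrm dp,\qquad|y|\le2R .$$
Let $B^*$ be the centered ball of volume $2^m$. Suppose that a radial $F\in L^2(B^*)$ is orthogonal to all $h_u$ with $u<1$. Then $\Psi(p)=\int_{|y|\le p}F$ satisfies
$$\int_0^{2R}\Psi(p)(4R^2-p^2)^{(m-1)/2}\,\mathrm dp=0$$
for all the corresponding $R$. In the variable $p^2$ this is a Riemann–Liouville integral, which is injective. So $\Psi=0$ and $F=0$.

Consequently $\mathbf 1_{B^*}$ is an $L^2$ limit of rational combinations of the $h_u$. Clearing denominators, we obtain $h=\sum_lb_lh_{u_l}$ with integers $b_l$ and
$$\int h\Big/\Big(2\int h^2\Big)^{1/2}>\kappa.\tag{2.8}$$
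Note that $\int h=\sum_lb_lu_l^2$.

*Step 2: the mean.* Fix $j=j_l$ and put $N_i=N_j(X_i,\mathcal X_n^i)$. The count in $Q_n$ is $\min(N_i,J)$. Let $\bar g(x)$ be the average of $g$ over $B_j(x)$, and let
$$\Gamma(y)=\mathbb E\big(\min\{\mathrm{Bin}(n-1,yj/n),J\}-j\big)^2 .$$
Then $\mathbb E\sum_i(\min(N_i,J)-j)^2=n\int(1+\varepsilon g)\,\Gamma(1+\varepsilon\bar g)$.

Since $u_l<1$, removing the minimum changes $\Gamma'$ and $\Gamma''$ by $O(e^{-cJ})$ near $y=1$. Hence $\Gamma'(1)=O(J)$, and $\Gamma''=(2+o(1))j^2$ near $1$. The terms linear in $\varepsilon$ vanish because $\int g=\int\bar g=0$. Taylor's formula gives
$$\mathbb E_\varepsilon Q_n-\mathbb E_0Q_n=n\varepsilon^2J^2\Big(\int h+o(1)\Big).\tag{2.9}$$

*Step 3: fluctuations.* By Lemma 1, removing the minimum from $Q_n$ causes an error of variance $O(ne^{-cJ})$. Put $\chi_l(x,y)=\mathbf 1\{y\in B_j(x)\}-j/(n-1)$. Then
$$\sum_i(N_i-j)^2=\sum_{i,k,k'\text{ distinct}}\chi_l(X_i,X_k)\chi_l(X_i,X_{k'})+\sum_{i\ne k}\chi_l(X_i,X_k)^2 .$$
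The last sum is affine in a pair count and has variance $O(nJ)$.

Apply Hoeffding's decomposition to the triple sum, using $\sup_x|\mathbb E\chi_l(x,X_1)|=O(Jn^{-5/4})$. The components of order one have total variance $O(n^{1/2}J^4)$. Those of order two that involve the center $X_i$ have variance $O(n^{1/2}J^3)$. The component of order three has variance $O(nJ^2)$. All of these are $o(nJ^3)$.

Up to an error of variance $o(nJ^3)$, therefore, $Q_n$ equals $2\sum_{k<k'}G_n(X_k,X_{k'})$, where
$$G_n(y,z)=(n-2)\sum_lb_l\int\chi_l(x,y)\chi_l(x,z)f(x)\,\mathrm dx .$$
Here $\sup|G_n|=O(J)$ and $\sup_y\mathbb E|G_n(y,X_1)|=O(J^2/n)$. Rescaling distances to the order $(J/n)^{1/m}$ gives $\mathbb EG_n(X_1,X_2)^2\sim n^{-1}J^3\int h^2$. By (F3),
$$\frac{Q_n-\mathbb EQ_n}{(2nJ^3\int h^2)^{1/2}}\xrightarrow{\ \mathcal D\ }\mathrm N(0,1)$$
under both $\mathbb P_0$ and $\mathbb P_{\varepsilon_n}$. Together with (2.8) and (2.9), this proves the theorem. ∎

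For Theorem 3 we work under $\mathbb P_0$ and use Euclidean distances on the sphere. Choose a multiple $\rho$ of $n^{-A-1/m}$ such that a ball of radius $10\rho$ has measure $(1+o(1))J/(2n)$. Join two sample points if their distance is less than $\rho$ and each is among the $J$ nearest neighbors of the other.

A *clique* is a complete subgraph with $m+2$ vertices. Two cliques are *linked* if they share $m+1$ vertices, and chains of links divide the cliques into *classes*. Let $\mathcal R(\mathcal X_n)$ be the vertex set of the class with the most vertices, or the empty set if there is no unique such class. The following estimate is proved in the appendix.

**Lemma 3.** *For $m\ge2$ there are $c,C,J_1$, depending only on $m$, such that for each fixed $J\ge J_1$,*
$$\limsup_{n\to\infty}\frac1n\,\mathbb E_0\Big(\sum_{x\in\mathcal X_n\setminus\mathcal R(\mathcal X_n)}g(x)\Big)^2\le Ce^{-cJ}.$$

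*Proof of Theorem 3.* *Step 1: the table nearly determines $\mathcal R$.* Put $b=n^{m+2}$. Call a configuration *typical* if its $\binom n2$ distances have distinct rounded values, and every matrix formed by $m+1$ of its points has an inverse of norm at most $b$.

The distances of two different pairs are independent and have bounded density. So the first requirement fails with probability $O(n^{4-A})$. A uniform point lies within $p$ of a given hyperplane through $0$ with probability $O(p)$. So the second fails with probability $O(n^{m+1}/b)$. Thus $\mathcal X_n$ is typical with probability tending to one.

Let $(x_i)$ and $(x_i')$ be typical configurations with the same table, numbered so that their rows agree. Two rows share an entry exactly when the two points are mutual neighbors, and that entry is their rounded distance. Hence the two graphs coincide, and inner products along edges differ by at most $2n^{-A}$.

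For a set $\sigma$ of $m+1$ vertices of a clique, let $Y$ and $Y'$ have columns $x_i$ and $x_i'$, $i\in\sigma$. Put $O_\sigma=Y'Y^{-1}$. Comparing Gram matrices gives
$$\|O_\sigma^\top O_\sigma-\mathrm{Id}\|\le Cb^2n^{-A}.$$
For the remaining vertex $j$ of the clique,
$$Y'^\top(O_\sigma x_j-x_j')=Y^\top(O_\sigma^\top O_\sigma-\mathrm{Id})x_j+Y^\top x_j-Y'^\top x_j' ,$$
so $|O_\sigma x_j-x_j'|\le Cb^3n^{-A}$. It follows that $\|O_\sigma-O_{\sigma'}\|\le Cb^4n^{-A}$ whenever $\sigma$ and $\sigma'$ lie in one clique.

Within a class, any two such sets are connected by at most $n^{m+1}$ steps of this kind. Hence there is an orthogonal matrix $O$ with
$$|x_i'-Ox_i|\le Cn^{5m+9-A}\le C/n\qquad\text{for all }x_i\in\mathcal R.\tag{2.10}$$

*Step 2: the likelihood ratio.* Let $\Lambda=\prod_i(1+tg(X_i)/\sqrt n)$. Then $\mathbb E_0\Lambda^2\le e^{t^2}$, and $\log\Lambda=tn^{-1/2}\sum_ig(X_i)-t^2/2+o_{\mathbb P}(1)$. For $M>0$ put
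$$\Lambda^*=\min\Big\{M,\ \exp\Big(\frac t{\sqrt n}\sum_{x\in\mathcal R}g(x)-\frac{t^2}2\Big)\Big\}.$$
Lemma 3 gives
$$\limsup\mathbb E_0|\Lambda-\Lambda^*|\le e^{t^2}/M+CMte^{-cJ}.$$
Choose $M$, and then $J_0$, so that the right side is at most $\delta$. The same bound holds for the averages $\bar\Lambda$ and $\bar\Lambda^*$ over the orthogonal group.

By (2.10), the values of $\bar\Lambda^*$ at two typical configurations with the same table differ by $O(n^{-1/2})$. Apply this to two samples that are conditionally independent given $\mathcal T=\mathcal T_{n,J}(A)$. Since $\bar\Lambda^*\le M$, we get $\mathbb E_0|\bar\Lambda^*-\mathbb E_0[\bar\Lambda^*\mid\mathcal T]|\to0$.

Finally, $\psi_n-\phi_n$ is invariant, bounded by one, and orthogonal to all functions of $\mathcal T$. Therefore
$$\big|\mathbb E_{t/\sqrt n}(\psi_n-\phi_n)\big|=\big|\mathbb E_0\big[(\psi_n-\phi_n)(\bar\Lambda-\mathbb E_0[\bar\Lambda^*\mid\mathcal T])\big]\big|\le\delta+o(1).\qquad∎$$

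## 3 Comparison with sums of powers

Fix $J$ and $\alpha>0$, $\alpha\ne1$. Theorem 1 of [5] states that $T_{n,J}^{(\alpha)}/n$ converges to
$$c_{J,\alpha}\int f^{1-\alpha}=c_{J,\alpha}\Big(1+\frac{\alpha(\alpha-1)}2\varepsilon^2+O(\varepsilon^3)\Big),\qquad c_{J,\alpha}=\sum_{k=1}^J\frac{\Gamma(k+\alpha)}{\Gamma(k)},$$
where $\Gamma$ now denotes the gamma function. By Theorem 2 of [5], $n^{-1}\operatorname{Var}_0T_{n,J}^{(\alpha)}$ has a positive limit $\sigma_{J,\alpha}^2$. The Pitman efficacy with respect to $\varepsilon^2$ is
$$e_{J,\alpha}=\big(\tfrac12\alpha(\alpha-1)c_{J,\alpha}\big)^2\big/\sigma^2_{J,\alpha}.$$
The envelope in Theorems 1 and 2 corresponds to efficacy $2^{m-1}J$.

**Proposition 1.** *Let $\ell_\alpha(y)=\alpha h_1(y)-2\big(1-(\omega_m|y|^m)^\alpha\big)_+$ for $y\in\mathbb R^m$. Then*
$$\limsup_{J\to\infty}\frac{e_{J,\alpha}}{2^{m-1}J}\le r_m(\alpha):=\frac{(\int\ell_\alpha)^2}{2^m\int\ell_\alpha^2}.$$
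*Moreover, $\sup_\alpha r_m(\alpha)\le2^{-m/2+o(m)}$ as $m\to\infty$.*

*Proof.* By Theorem 2 of [5], $\sigma^2_{J,\alpha}$ is the variance per unit volume of the sum of scores over a unit Poisson process, minus the square of the mean add-one cost.

A square integrable Poisson functional $F$ satisfies $\operatorname{Var}F=\sum_{k\ge1}\|\mathbb ED^kF\|_2^2/k!$, where $D^k$ is the $k$th add-one difference [12]. Apply this in growing windows. The first term yields the square just subtracted. The second yields $\sigma_{J,\alpha}^2\ge\frac12\int\ell_{J,\alpha}^2$, where $\ell_{J,\alpha}(y)$ is the mean second difference at the points $0$ and $y$.

A point with $N(u)$ neighbors in the ball of volume $u$ has score $\int_0^\infty\alpha u^{\alpha-1}(J-N(u))_+\,\mathrm du$. With $\Pi_u$ a Poisson variable of mean $u$, the Mecke formula therefore gives
$$\ell_{J,\alpha}(y)=\int_0^\infty\alpha u^{\alpha-1}\Big[h_u(y)\,\mathbb P(\Pi_u=J-1)-2\cdot\mathbf 1\{\omega_m|y|^m\le u\}\,\mathbb P(\Pi_u<J)\Big]\mathrm du .$$
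Thus $J^{-\alpha}\ell_{J,\alpha}(J^{1/m}y)\to\ell_\alpha(y)$. Also $c_{J,\alpha}\sim J^{\alpha+1}/(\alpha+1)$ and $\int\ell_\alpha=\alpha(\alpha-1)/(\alpha+1)$. Fatou's lemma proves the first assertion.

Let $B$ be the centered ball of volume one, and fix $\theta>\sqrt2$. Outside $B$ we have $\ell_\alpha=\alpha h_1$, and $h_1$ is the density of the difference of two independent uniform points of $B$. This difference lies in $\theta B\setminus B$ with probability tending to one as $m\to\infty$. So for large $m$ and all $\alpha$,
$$\int|\ell_\alpha|\le2\int_{\theta B}|\ell_\alpha|\le2\theta^{m/2}\|\ell_\alpha\|_2 .$$
Hence $r_m(\alpha)\le4(\theta/2)^m$. ∎

For the square with the torus metric and for $\mathcal S^2$, the three powers used in the power study of [5] give the following values, rounded upward.

| $\alpha$ | 0.5 | 2 | 5 |
|---|---|---|---|
| $r_2(\alpha)$ | 0.03 | 0.21 | 0.66 |

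## 4 Conclusions and open problems

For rounded tests on spheres and flat tori, the detection rate $(nJ)^{-1/4}$ cannot be improved, and the best constant as $J\to\infty$ is $2^{(m-1)/2}$. In high dimensions, sums of powers attain only an exponentially small share of the corresponding efficacy. On spheres of dimension $m\ge2$, the barrier disappears once sufficiently many neighbors and digits are kept.

Three questions remain open. We have not found the exact envelope for fixed $J$, where Theorem 1 gives only a bound of order $t^2$. For the table $\mathcal T_{n,J}(A)$, the range $c_0/J^2\le A<5m+10$ is not covered. Finally, we do not know the least $J$ for which exact distances detect alternatives at the rate $n^{-1/2}$.

## Appendix: Proof of Lemma 3

Write $B(x,r)$ for closed balls in $\mathcal S^m$ with respect to Euclidean distance. Put $\mathcal U_k=\mathcal X_k\setminus\mathcal R(\mathcal X_k)$ for $k=n-1,n$, using the same $\rho$. Let $\mathcal V$ be the symmetric difference of these two sets.

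By orthogonal invariance, $\sum_{\mathcal U_n}g$ has mean zero. By (F1), the Cauchy–Schwarz inequality and invariance again,
$$\frac1n\,\mathbb E\Big(\sum_{\mathcal U_n}g\Big)^2\le\mathbb E\Big[\#\mathcal V\sum_{\mathcal V}g^2\Big]=\mathbb E(\#\mathcal V)^2 .$$
It remains to bound the right side.

*Step 1: good regions.* Take a maximal $\rho$-separated set of *sites*. Take also a maximal $\rho/20$-separated set, and call the balls of radius $\rho/20$ around its points *cells*. A site $z$ is *good* if $B(z,10\rho)$ contains fewer than $J$ points of $\mathcal X_{n-1}$, and each cell inside this ball contains at least $m+2$ of them. Otherwise it is *bad*. A point of the sphere is good if it is within $\rho$ of a good site. The following holds for both samples.

**(∗)** *If $\Omega$ is a connected set of good points, then all cliques with a vertex within $\rho$ of $\Omega$ belong to one class, and this class covers every sample point in $\Omega$.*

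Indeed, within $8\rho$ of a good point, any two sample points at distance less than $\rho$ are joined. Let $y$ be at distance less than $7\rho$ from $\Omega$. The open ball of radius $\rho/5$ around $y$ contains at least $m+2$ sample points, and they are pairwise joined. They determine a class, which is locally constant in $y$ and therefore constant.

By Jung's theorem, any clique lies within $\rho/\sqrt2$ of a point of its convex hull. For large $n$ it thus lies in some $B(y,3\rho/4)$. If it has a vertex within $\rho$ of $\Omega$, it spans a complete graph together with the sample points within $\rho/5$ of $y$. This proves (∗).

*Step 2: bad regions are small.* For large $J$, any $k$ given sites are all bad with probability at most $C^ke^{-cJk}$. To see this, select at least $k/C$ of them with disjoint balls of radius $10\rho$. For each, specify an overfull ball or an underfull cell, which can be done in at most $C^k$ ways. At least half of the specified sets are of the same kind, and Chernoff's bound applies to their union.

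Let
$$F=B(X_n,5\rho)\cup\bigcup_{z\text{ bad}}B(z,\rho).$$
Consider a component of $F$ that contains a bad site and has diameter at least $k\rho$. It contains a chain of at least $ck$ distinct bad sites with steps of length at most $12\rho$. There are at most $C^j$ chains of $j$ sites starting from a given site. So for large $J$, such a chain starts at a given site with probability at most $e^{-cJk}$.

Let $E$ be the event that every component of $F$ has diameter at most $\rho\log^2n$, and that every ball of this radius contains fewer than $\sqrt n$ sample points. Then $n^2\,\mathbb P(E^c)\to0$.

*Step 3: islands.* On $E$, fill in each component of $F$ by adding all components of its complement except the one of measure greater than $1/2$. The filled sets are compact and connected, and any two are nested or disjoint. A small ball containing a component also contains its filling. Call the maximal filled sets *islands*.

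No single island separates the sphere. Since $H_1(\mathcal S^m)=0$ for $m\ge2$, the Mayer–Vietoris sequence shows that the complement $\Omega$ of their union is connected. It consists of good points. It meets every ball of radius $3\rho\log^2n$, because such a ball is connected and fits into no island. The class in (∗) therefore has more than $\sqrt n$ vertices.

Call a clique *coastal* if it has a vertex within $\rho$ of $\Omega$. Every other clique lies in one island, and linked non-coastal cliques lie in the same island. All other classes thus have fewer than $\sqrt n$ vertices. Hence the class in (∗) defines $\mathcal R$, for both samples.

*Step 4: the influence of $X_n$.* Let $\mathcal I$ be the island containing $B(X_n,5\rho)$. The two graphs differ only in edges inside $B(X_n,2\rho)$. They therefore have the same coastal cliques, and the same cliques in all other islands.

A sample point outside $\mathcal I$ belongs to $\mathcal R$ exactly when it lies in a coastal clique, or can reach one through linked cliques of its own island. It follows that $\mathcal V\subset\mathcal I$.

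Suppose first that the component of $F$ whose filling is $\mathcal I$ contains no bad site. Then $\mathcal I=B(X_n,5\rho)$, and $\Omega\cup\mathcal I$ is a connected set of good points. By (∗), $\mathcal V$ is empty.

Otherwise that component has diameter in $[k\rho,(k+1)\rho)$ for some $k\ge1$, and $\mathcal I\subset B(X_n,2(k+1)\rho)$. Since $X_n$ is independent of the bad sites, Step 2 bounds the probability of this case by $Ck^me^{-cJk}$. The number of sample points in the last ball has fourth moment at most $C(Jk^m)^4$. The Cauchy–Schwarz inequality gives
$$\mathbb E(\#\mathcal V)^2\le C\sum_{k\ge1}(Jk^m)^2\big(k^me^{-cJk}\big)^{1/2}+n^2\,\mathbb P(E^c)\le Ce^{-c'J}+o(1).\qquad∎$$
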